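# Can an AI Government Stay Fair? The Price of Alignment at Every State

Claude

*Autonomous unpublished manuscript*

## Abstract

A government is judged by what its policy offers each citizen, and it is judged again after every event. Berdoz and Wattenhofer showed that an autonomous agent can be nearly optimal from every state when welfare is aggregated period by period. For inequality-averse societies, that criterion can select a policy that every citizen rejects. We instead aggregate the citizens' expected lifetime utilities, and we determine how close to optimal a single policy can remain after every history. For egalitarian welfare we find the exact threshold: approximately aligned policies always exist if and only if the tolerance is at least $\varepsilon^*\approx0.563$ of the utility range. For every power mean with $q<1$, the best multiplicative guarantee is $(c_q+o(1))\ln R$, where $R=U_{max}/U_{min}$, and we determine $c_q$ for all such $q$. Stationary policies can lose a power of $R$. Our bounds are attained by recalling the incumbent plan at random, a rule that can also safeguard any stationary black-box policy.

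## 1 Introduction

Berdoz and Wattenhofer [5] ask whether an autonomous agent can be trusted with social decisions. They call a policy approximately aligned if its social welfare is nearly optimal *from every state*, and they prove that such policies exist. The quantifier matters, since a government that was optimal only on the day it was deployed has no answer to a society that re-examines it later.

Their proof depends on the order of two operations. Utilities are first aggregated across individuals by a power mean $W_q$, and then averaged over time and chance. This yields an ordinary Markov decision process (MDP), but it has a cost. Take two individuals with utilities in $[1,R]$. One policy tosses a coin between the outcomes $(R,1)$ and $(1,R)$. Another gives both individuals slightly more than $W_q(R,1)$. For every $q<1$, the criterion selects the second policy, although both individuals expect more from the first. Unanimity, one of the axioms used to justify $W_q$, fails for policies.

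Unanimity is restored by applying $W_q$ to the individuals' expected lifetime utilities, as is common in fair reinforcement learning [6, 15]. Bellman's principle is then lost: once the coin has landed, society may prefer to abandon the plan that justified tossing it. This conflict goes back to Harsanyi [10], Diamond [7] and Myerson [13]. It rules out a policy that is exactly optimal at all times. But how much must be lost, and does the loss compound over a long sequence of decisions? We make three contributions.

- **We find the exact threshold for the existence of aligned policies under egalitarian welfare.** The characterization covers additive and multiplicative guarantees for every utility range.
- **We determine the price of alignment for every inequality-averse power mean, including its leading constant.** It is logarithmic in $R$, however long the horizon and however large the society. Without memory it is polynomial in $R$.
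- **We give a simple rule that attains these bounds and can safeguard a black-box policy.** The logarithmic guarantees need a number of model calls and ballots that does not depend on the number of states.

## 2 Background

### 2.1 Social Markov decision processes

Following [5], a *social MDP* (SMDP) is a tuple $(\mathcal S,\mathcal A,p,W,\mathbf u,\gamma)$. We take $\mathcal S$ countable and $\mathcal A$ finite, and we let the available actions depend on the state. The transition kernel is $p$, and the discount factor is $\gamma\in(0,1)$. Each of $N$ individuals has a utility $u_i:\mathcal S\to[U_{min},U_{max}]$, with $0<U_{min}<U_{max}$. Unless stated otherwise, we scale this interval to $[1,R]$.

The welfare function $W$ is concave, nondecreasing and positively homogeneous, with $W(\mathbf 1)=1$. The main examples are the power means
$$W_q(\mathbf v)=\Big(\frac1N\sum_i v_i^q\Big)^{1/q},\qquad -\infty\le q\le1 .$$
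They include utilitarian welfare ($q=1$), Nash welfare ($q=0$, the geometric mean) and egalitarian welfare ($q=-\infty$, the minimum).

### 2.2 Lifetime welfare

A *policy* maps each history $h=s_0a_0\dots s_t$ to a distribution over actions. A *plan* is a stationary, possibly randomized, policy. The vector of lifetime utilities after $h$ is
$$\mathbf v^\pi(h)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{k\ge0}\gamma^k\,\mathbf u(s_{t+k+1})\ \Big|\ h\Big].$$
The best welfare available after $h$ depends only on its last state $s$. We denote it by
$$Y(s)=\max_\pi W(\mathbf v^\pi(s)).$$
The maximum exists because the set of policies is compact in the product topology. From a fixed initial state, every policy has the same discounted occupation measure as some stationary policy [2]. The maximum is therefore attained by a plan $\pi_s$, which in general depends on $s$.

For a plan $\pi$, let $s'$ be the state reached from $s$ in one step. Playing $\pi$ once and then $\pi_{s'}$ shows, by concavity of $W$, that
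$$\bar Y^\pi(s):=\mathbb E\big[(1-\gamma)W(\mathbf u(s'))+\gamma Y(s')\big]\le Y(s).\tag{1}$$

### 2.3 Alignment

**Definition (Aligned policy).** A policy $\pi$ is *$g$-aligned* if $W(\mathbf v^\pi(h))\ge g(Y(s))$ for every history $h$, where $s$ is the last state of $h$. It is *$\varepsilon$-AA* (approximately aligned) if this holds with $g(y)=y-\varepsilon(U_{max}-U_{min})$. It is *$\alpha$-competitive* if this holds with $g(y)=y/\alpha$.

**Definition (Price of alignment).** The price $\alpha_q(R)$ is the infimum of all $\alpha$ such that every SMDP with welfare $W_q$ and utilities in $[1,R]$ has an $\alpha$-competitive policy.

For $q=1$ the two orders of aggregation agree. The additive definition is then that of [5] up to normalization, and $\alpha_1(R)=1$.

## 3 Results

### 3.1 Existence of aligned policies

Egalitarian welfare commutes with increasing affine changes of scale, so we state the first theorem for utilities in $[0,1]$.

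**Theorem 1 (Exact threshold).** *Let $g(y)=\sigma(y-y_0)$, with $0<\sigma\le1$ and $0<y_0<1$. Every egalitarian SMDP with utilities in $[0,1]$ has a $g$-aligned policy if and only if some $\kappa\in(g(1),1]$ satisfies*
$$\ln(\kappa y_0)+\int_{y_0}^1\frac{\kappa\,dy}{\kappa y-g(y)}\le0 .\tag{2}$$
*The condition is also sufficient for every welfare function $W(\mathbf v)=\min_{w\in\Omega}\langle w,\mathbf v\rangle$, where $\Omega$ is a compact set of probability vectors.*

The last class contains the generalized Gini welfare functions.

**Corollary 2.** *Every egalitarian SMDP has an $\varepsilon$-AA policy if and only if $\varepsilon\ge\varepsilon^*$, where*
$$\varepsilon^*=\min\big\{\varepsilon\in(0,1):\ \kappa\varepsilon\le(\varepsilon+\kappa-1)^\kappa\ \text{ for some }\kappa\in(1-\varepsilon,1)\big\}\approx0.563 .$$
*For every $R>1$, the price $\alpha_{-\infty}(R)$ is the infimum of the $\alpha\in(1,R)$ for which (2) is solvable with $\sigma=1/\alpha$ and $y_0=(\alpha-1)/(R-1)$.*

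Below the threshold, aligned policies can fail to exist even with a perfect world model and unlimited feedback. The next theorem treats all power means. Let
$$c_*=\min_{b>0}\frac{e^{1+b-e^{-b}}}{b}\approx4.75,$$
with minimizer $b_*\approx0.659$.

**Theorem 3 (Price of alignment).** *For every $q\in[-\infty,1)$,*
$$(c_q-o(1))\ln R\ \le\ \alpha_q(R)\ \le\ c_q\ln R+4,\qquad
c_q=\begin{cases}e\,(1-q)&0\le q<1,\\ c_*&-\infty<q<0,\\ e&q=-\infty .\end{cases}$$
*The upper bound holds for all $R>1$, and $o(1)$ refers to $R\to\infty$ with $q$ fixed. The bound $c_*\ln R+4$ holds for every welfare function of Section 2.1.*

The constant is discontinuous at Nash welfare, and the egalitarian rule is not the most expensive. For finite $q<0$, a very small and poor group can determine social welfare even when that welfare is high. This leaves more room for conflict between earlier and later assessments.

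The policies constructed in [5] are stationary. For lifetime welfare, that restriction makes the price exponentially larger.

**Proposition 4 (Memory is necessary).** *Let $q<1$, $r=\max\{q,1/2\}$ and $R=k^3$ for an integer $k\ge2$. There is an SMDP in which no stationary policy is $\alpha$-competitive for any $\alpha<R^{(1-r)/(3r)}/24$.*

### 3.2 Planning with random recall

A *recall policy* remembers one incumbent plan $\pi$. In state $s$, it replaces the incumbent by $\pi_s$ with some probability $\lambda(\pi,s)$. The plan in office then chooses the action.

Let $\mathbf F(\pi,s)$ be the vector of lifetime utilities before the recall coin is tossed. Let $\mathbf C(\pi,s)$ be that vector once $\pi$ is known to act at $s$. Then
$$\begin{aligned}\mathbf C(\pi,s)&=\mathbb E\big[(1-\gamma)\mathbf u(s')+\gamma\mathbf F(\pi,s')\big],\\ \mathbf F(\pi,s)&=(1-\lambda)\,\mathbf C(\pi,s)+\lambda\,\mathbf C(\pi_s,s).\end{aligned}\tag{3}$$

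To prove alignment, it suffices to show that $W(\mathbf F(\pi,s))\ge g(Y(s))$ for all $\pi$ and $s$. Indeed, conditioning on the history alone averages $\mathbf F$ over the possible incumbents, which preserves the inequality by concavity. After an action of probability zero, the policy restarts.

For the multiplicative bounds, we fix a continuous function $\mu:[1,R]\to(1,\infty)$ and set
$$\lambda(\pi,s)=\frac{Y-\bar Y}{\mu(Y)\,Y-\bar Y},\qquad Y=Y(s),\quad\bar Y=\bar Y^\pi(s).\tag{4}$$
The incumbent thus risks recall roughly in proportion to the share of attainable welfare that its next step gives up. Two lemmas describe this rule. The first says that it is competitive if newly installed plans deliver enough.

**Lemma 5.** *Under rule (4), let $0<\theta\le1$ and suppose that $W(\mathbf C(\pi_s,s))\ge\theta\,\mu(Y(s))\,Y(s)$ for all $s$. Then the recall policy is $1/\theta$-competitive.*

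The second bounds what a plan delivers, given that it may itself be recalled.

**Lemma 6.** *Let $K:(0,\infty)\to\mathbb R$ be concave, increasing and differentiable, with $K(1)=0$. Suppose that $zK'(z)\ge1/(\mu(y)-1)$ whenever $y\in[1,R]$ and $z\ge y$. Put $H(v,y)=v\,e^{-K(Ry/v)}$. Under rule (4), both $C_i(\pi,s)$ and $F_i(\pi,s)$ are at least $H(v_i^\pi(s),Y(s))$, for all $i$, $\pi$ and $s$.*

Theorem 1 uses a more economical recall probability, derived from an optimal stopping problem.

The lower bounds use a corridor that leads to a prize, with exits of decreasing value along the way. Some individuals learn at the entrance that they will not share the prize. An aligned policy must then take the exits often enough to satisfy them, which erodes the prize. Each exit contains a smaller copy of the same construction, so the exits are eroded as well and must be taken more often still. Condition (2) says exactly when this feedback stops.

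As in [5], call a policy *computable* if its number of model calls and ballots per decision does not depend on $|\mathcal S|$.

**Theorem 7 (Computability).** *For every $q<1$ and $\xi>0$, there is a computable recall policy that is $(1+\xi)(c_q\ln R+4)$-competitive. Its only memory is a vector of weights on the individuals. If it is run with a model $\hat p$ satisfying $\sup_{s,a}D_{KL}(p(\cdot|s,a)\Vert\hat p(\cdot|s,a))\le d$, the ratio increases by a factor of at most $\big(1+R\sqrt{d/2}/(1-\gamma)\big)^2$.*

### 3.3 Safeguarding a black-box policy

The first incumbent can be any plan, including one supplied by an untrusted agent.

**Theorem 8 (Safeguard).** *Let $R\ge2$, let $W$ be any welfare function of Section 2.1, and let $\pi$ be any plan. Some recall policy with first incumbent $\pi$ is $(c_*\ln R+4)$-competitive and gives every individual $i$ a lifetime utility of at least $0.31\,v_i^\pi(s)$ from every initial state $s$.*

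Society is therefore protected after every history, whatever the black box does. At the same time, every individual keeps a constant share of what the black box would have provided. All proofs are in Appendix A.

## 4 Related work

**Timing in social choice.** Harsanyi's aggregation theorem [10] leads to utilitarianism, and Diamond [7] objected that it ignores fair chances. Myerson [13] studied how social choices depend on when they are evaluated. Epstein and Segal [9] accommodate fair chances by letting later choices depend on the past. This literature is mainly axiomatic. Best-of-both-worlds allocation [3] obtains approximate fairness at two dates, before and after one lottery. We know of no earlier determination of the welfare guarantee that can be maintained after every history of an MDP.

**Welfare in MDPs.** The SMDP model and the requirement of near-optimality from every state come from [5], which builds on sparse sampling [11]. Welfare functions of expected returns are optimized in [6, 15], where the optimum is known to depend on the initial state. The need for memory also appears with history-based fairness [1] and with heterogeneous discount factors [4]. Shapiro and Li [14] obtain time consistency in risk-averse optimization by constructing suitable conditional criteria. Here the criterion is the same at all dates.

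**Techniques.** Optimization under constraints at every history is the subject of recursive contracts [12] and of planning with participation constraints [16]. Using welfare weights as memory is an idea from the former. Those works take the constraints as given, whereas we ask which constraints can always be met. A single corridor resembles the price sequences used to analyze one-way trading [8], which also has a logarithmic competitive ratio. The proof of Theorem 1 uses the classical Snell envelope.

## 5 Limitations and future work

The threshold at finite $R$ is exact only for egalitarian welfare. For other $q<1$ we obtain the leading term, and we do not treat $q>1$. The sharp lower bounds allow large societies and discount factors close to one, so fixing $N$ or $\gamma$ may permit better guarantees. Theorem 7 removes the dependence on the number of states, but its cost is exponential in $N$ and in the effective horizon. As in [5], ballots are truthful and each assessment looks only at the future. A society that gives credit for past utility poses a different problem.

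## 6 Conclusion

When an inequality-averse society evaluates its members' lifetime prospects, arbitrarily accurate alignment at every state is impossible in general. The loss nevertheless stays bounded as the horizon grows. It is logarithmic in the range of utilities, and it is attained, to leading order, by a government that keeps its current plan in office subject to a calibrated risk of recall.

## A Proofs

### A.1 Intermediate results

Fix a plan $\pi$ and run it from $s_0=s$ without recall. Write $\lambda_t=\lambda(\pi,s_t)$ and $\rho_t=\prod_{k=1}^t(1-\lambda_k)$. Let $\tau$ be independent of the trajectory, with $\Pr[\tau=t]=(1-\gamma)\gamma^t$ for $t\ge0$. Put $\rho=\rho_\tau$ and $\mathbf U=\mathbf u(s_{\tau+1})$. Then $\mathbf v^\pi(s)=\mathbb E\,\mathbf U$, and unrolling (3) gives
$$\mathbf C(\pi,s)=\mathbb E[\rho\,\mathbf U]+\mathbb E\sum_{t\ge1}\gamma^t\rho_{t-1}\lambda_t\,\mathbf C(\pi_{s_t},s_t).\tag{5}$$
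The weights $\gamma^t\rho_{t-1}\lambda_t$ sum to at most $\gamma$.

Let $\mathbb E_t$ denote expectation given $s_0,\dots,s_t$. For nonnegative functions $X_t,Z_t$ of the trajectory, iteration shows that
$$X_t\ge\mathbb E_t\big[(1-\gamma)Z_t+\gamma X_{t+1}\big]\ \text{ for all }t\quad\Longrightarrow\quad X_0\ge\mathbb E Z_\tau .\tag{6}$$

By (1), rule (4) gives $\lambda\in[0,1)$. With $\mu=\mu(Y)$, it satisfies $(1-\lambda)\bar Y+\lambda\mu Y=Y$ and
$$\ln\frac1{1-\lambda}=\ln\Big(1+\frac{1-\bar Y/Y}{\mu-1}\Big)\le\frac{1-\bar Y/Y}{\mu-1}\le\frac{\ln(Y/\bar Y)}{\mu-1}.\tag{7}$$

**Proof of Lemma 5.** Let $\Delta=\sup_{\pi,s}\big(\theta Y(s)-W(\mathbf F(\pi,s))\big)_+$. Concavity and $\theta\le1$ give $W(\mathbf C(\pi,s))\ge\theta\bar Y-\gamma\Delta$. Hence
$$W(\mathbf F(\pi,s))\ge(1-\lambda)(\theta\bar Y-\gamma\Delta)+\lambda\theta\mu Y\ge\theta Y-\gamma\Delta .$$
So $\Delta\le\gamma\Delta$, and $\Delta=0$. ∎

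**Proof of Lemma 6.** The function $e^{-K}$ is convex, so its perspective $H$ is jointly convex. Moreover, $H$ decreases in $y$, and $H(v,y)\le v$ on $[1,R]^2$.

Write $v=v_i^\pi(s)$ and let $\Delta=\sup_{i,\pi,s}\big(H(v,Y)-F_i(\pi,s)\big)_+$. By (3) and Jensen's inequality,
$$\begin{aligned}C_i(\pi,s)&\ge\mathbb E\Big[(1-\gamma)H\big(u_i(s'),W(\mathbf u(s'))\big)+\gamma H\big(v_i^\pi(s'),Y(s')\big)\Big]-\gamma\Delta\\&\ge H(v,\bar Y)-\gamma\Delta .\end{aligned}$$
Let $z=RY/v$, so that $z\ge Y$. Concavity of $K$ and (7) give
$$K(z)-K(z\bar Y/Y)\ge zK'(z)(1-\bar Y/Y)\ge-\ln(1-\lambda).$$
Equivalently, $(1-\lambda)H(v,\bar Y)\ge H(v,Y)$. Thus $F_i\ge(1-\lambda)C_i\ge H(v,Y)-\gamma\Delta$, which forces $\Delta=0$. Finally, $C_i\ge H(v,\bar Y)\ge H(v,Y)$. ∎

### A.2 Sufficiency in Theorem 1

Let $\kappa$ satisfy (2). The affine function $\kappa y-g(y)$ is positive at $y_0$ and at $1$, hence on $[y_0,1]$.

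**The recall rule.** For a plan $\pi$, let $\beta:\mathcal S\to[0,g(1)]$ be the unique solution of the optimal stopping equation
$$\beta(s)=\max\{g(Y(s)),\bar\beta(s)\},\qquad\bar\beta(s)=\gamma\,\mathbb E\,\beta(s').$$
Set $\lambda=0$ where $\beta=\bar\beta$. Elsewhere $\bar\beta<\beta=g(Y)<\kappa Y$, and we set $\lambda=(\beta-\bar\beta)/(\kappa Y-\bar\beta)\in(0,1)$. In both cases,
$$\beta=(1-\lambda)\bar\beta+\lambda\kappa Y .\tag{8}$$

**Step 1: $\bar\beta(s)\ge\mathbb E(\kappa-\rho)_+$.** The function $D(x)=\kappa g^{-1}(x)-x$ is affine on $\mathbb R$ and positive on $[0,g(1)]$. Let $\Phi_\ell$ be the flow of $\dot x=D(x)$ at time $\ell\ge0$. Each $\Phi_\ell$ is an increasing affine map that preserves $[0,\infty)$.

Where $\lambda>0$ we have $Y=g^{-1}(\beta)$, so
$$\ln\frac1{1-\lambda}=\int_{\bar\beta}^{\beta}\frac{dx}{\kappa Y-x}\le\int_{\bar\beta}^{\beta}\frac{dx}{D(x)} .$$
The right-hand side is the time the flow takes to go from $\bar\beta$ to $\beta$. Hence $\Phi_{-\ln(1-\lambda)}(\bar\beta)\le\beta$ in every state.

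Put $\ell_t=-\ln\rho_t$ and $X_t=\Phi_{\ell_t}(\bar\beta(s_t))$. Since $\Phi_{\ell_t}$ is affine and increasing,
$$X_t=(1-\gamma)\Phi_{\ell_t}(0)+\gamma\,\mathbb E_t\Phi_{\ell_t}(\beta(s_{t+1}))\ge(1-\gamma)\Phi_{\ell_t}(0)+\gamma\,\mathbb E_tX_{t+1}.$$
By (6), $\bar\beta(s)\ge\mathbb E\,x(-\ln\rho)$, where $x(\ell)=\Phi_\ell(0)\ge0$.

It remains to show that $x(\ell)\ge\kappa-e^{-\ell}$. The derivative of $(\kappa-x(\ell))e^\ell$ is $\kappa e^\ell\big(1-g^{-1}(x(\ell))\big)$. As $x$ is increasing, the maximum occurs when $x(\ell)=g(1)$, that is, at time $\int_{y_0}^1\sigma\,dy/(\kappa y-g(y))$. The logarithm of this maximum is
$$\ln(\kappa-g(1))+\int_{y_0}^1\frac{\sigma\,dy}{\kappa y-g(y)}=\ln(\kappa y_0)+\int_{y_0}^1\frac{\kappa\,dy}{\kappa y-g(y)} .$$
By (2) it is at most zero, which completes Step 1.

**Step 2: alignment.** Let $\Delta=\sup_{i,\pi,s}\big(\kappa v_i^\pi(s)-C_i(\pi,s)\big)_+$. Since $v_i^{\pi_s}(s)\ge Y(s)$, we have $C_i(\pi_s,s)\ge\kappa Y(s)-\Delta$. Unrolling (8) gives
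$$\bar\beta(s)=\mathbb E\sum_{t\ge1}\gamma^t\rho_{t-1}\lambda_t\,\kappa Y(s_t).$$
Using (5), Step 1 and $0\le U_i\le1$, we obtain
$$\begin{aligned}C_i(\pi,s)&\ge\mathbb E[\rho U_i]+\bar\beta(s)-\gamma\Delta\\&\ge\mathbb E\big[\rho U_i+(\kappa-\rho)_+\big]-\gamma\Delta\ \ge\ \kappa v_i^\pi(s)-\gamma\Delta .\end{aligned}$$
Hence $\Delta=0$. It follows that $C_i(\pi,s)\ge\bar\beta(s)$ and $C_i(\pi_s,s)\ge\kappa Y(s)$. By (8), $F_i(\pi,s)\ge\beta(s)\ge g(Y(s))$ for every $i$.

For $W=\min_{w\in\Omega}\langle w,\cdot\rangle$, the same argument applies with $\langle w,\mathbf u\rangle$ in place of $u_i$. ∎

### A.3 Upper bounds in Theorem 3, and Theorem 8

In each case we use rule (4) and verify the hypothesis of Lemma 5. Write $\mathbf B=\mathbf v^{\pi_s}(s)$, $\mathbf C=\mathbf C(\pi_s,s)$ and $Y=Y(s)=W(\mathbf B)$.

**Case $q=-\infty$.** Take $\eta=1/\ln R$, $\mu=1+1/\eta$ and $K(z)=\eta\ln z$. Since $B_i\ge Y$, Lemma 6 gives $C_i\ge B_i\big(B_i/(RY)\big)^\eta\ge Y/e$. The policy is therefore $e(1+\ln R)$-competitive.

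**General $W$, including $-\infty<q<0$.** Every policy is $R$-competitive, so we may assume $R\ge2$. Let $b=b_*$ and $\eta=b/\ln R\le1$, and take
$$\mu(y)=1+\frac{(R/y)^\eta}{\eta},\qquad K(z)=\int_1^z\eta\Big(\frac{\min\{x,R\}}{R}\Big)^\eta\frac{dx}{x}.$$
These satisfy the hypotheses of Lemma 6, and $K(Ry)=1-e^{-b}+\eta\ln y$ for $y\ge1$. As $B_i\ge1$, we get $\mathbf C\ge e^{-K(RY)}\mathbf B$. Therefore
$$W(\mathbf C)\ge e^{-1+e^{-b}}\,Y^{1-\eta}.$$
Since $\mu(Y)Y^\eta\le e^b(1+1/\eta)$, Lemma 5 applies with
$$1/\theta=e^{1+b-e^{-b}}(1+1/\eta)=c_*(b_*+\ln R)\le c_*\ln R+4 .$$

Lemma 6 also gives $F_i(\pi,s)\ge e^{-K(R^2)}v_i^\pi(s)$ for every plan $\pi$. Here $e^{-K(R^2)}=e^{-(1+b-e^{-b})}>0.31$. This proves Theorem 8.

**Case $0\le q<1$.** Take $\eta=1/((1-q)\ln R)$ and $\mu=1+1/\eta$. Along the plan $\pi_s$, let $X_t=\rho_t^{-1/\eta}\,\bar Y(s_t)$. By (7), $X_{t+1}\le\rho_t^{-1/\eta}Y(s_{t+1})$. So (1) and (6) give
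$$\mathbb E\big[\rho^{-1/\eta}W(\mathbf U)\big]\le Y.\tag{9}$$

The numbers $\omega_i=(B_i/W(\mathbf B))^q/N$ sum to one. Define a probability measure $\mathbb Q$ by drawing $i$ from $\omega$, and then drawing the trajectory and $\tau$ with density $U_i/B_i$. Let
$$T=\Big(\frac{B_i\,W(\mathbf U)}{W(\mathbf B)\,U_i}\Big)^{1-q}.$$
Because $\frac1N\sum_i(U_i/W(\mathbf U))^q=1$, inequality (9) yields
$$\mathbb E_{\mathbb Q}\big[\rho^{-1/\eta}T\big]=\frac{\mathbb E[\rho^{-1/\eta}W(\mathbf U)]}{W(\mathbf B)}\le1 .$$
By Jensen's inequality, $\mathbb E_{\mathbb Q}\ln\rho\ge\eta\,\mathbb E_{\mathbb Q}\ln T$.

The sum $\sum_i\omega_i\ln(B_i/W(\mathbf B))$ is zero for $q=0$. For $q>0$ it equals $\frac1q\sum_i\omega_i\ln(N\omega_i)\ge0$. Also $W(\mathbf U)/U_i\ge1/R$. Hence $\mathbb E_{\mathbb Q}\ln T\ge-(1-q)\ln R$, and so $\mathbb E_{\mathbb Q}\ln\rho\ge-1$.

By (5), $C_i/B_i\ge\mathbb E_{\mathbb Q}[\rho\mid i]$. The ratio $W(\mathbf C)/W(\mathbf B)$ is the $\omega$-weighted power mean of the numbers $C_i/B_i$, so it is at least their weighted geometric mean. Therefore
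$$\frac{W(\mathbf C)}{Y}\ge\exp\Big(\sum_i\omega_i\ln\frac{C_i}{B_i}\Big)\ge\exp(\mathbb E_{\mathbb Q}\ln\rho)\ge\frac1e .$$
The policy is $e(1+(1-q)\ln R)$-competitive. ∎

### A.4 Trees and corridors

A *tree* is a finite tree of decision and chance nodes whose leaves carry utility vectors. Values are undiscounted expectations of the leaf utility, and alignment is required at every node. An aligned policy is thus aligned on every subtree. The *excess* of a utility is its amount above the minimum utility.

If $g$ is continuous and every SMDP has a $g$-aligned policy, then so does every tree. To see this, use the nodes as states, make the leaves absorbing, and give minimum utility at internal nodes. As $\gamma\to1$, lifetime utilities converge to tree values uniformly over policies. Any limit point of aligned policies is then aligned in the tree. It therefore suffices to prove the lower bounds for trees.

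A *corridor* is a path of $n$ decision nodes with equally spaced *levels* $y_+=y_1>\dots>y_n=y_->0$. At node $j$, a policy exits with some probability $\lambda_j$ and otherwise continues. From now on, $\rho=\prod_j(1-\lambda_j)$ denotes the probability of declining every exit.

**Lemma 9.** *Let $\kappa>0$, and let $f$ be continuous with $f(y)<\kappa y$ on $[y_-,y_+]$. Let $0\le\beta_{n+1}<\kappa y_-$ and $\beta_j=\lambda_j\kappa y_j+(1-\lambda_j)\beta_{j+1}$. If $\beta_j\ge f(y_j)$ for all $j\le n$, then*
$$\kappa y_+-\beta_1\ge\rho\,(\kappa y_--\beta_{n+1})\,P_n,$$
*where $P_n$ does not depend on the $\lambda_j$ and $P_n\to\exp\int_{y_-}^{y_+}\frac{\kappa\,dy}{\kappa y-f(y)}$. In particular, if $f(y)=y/\alpha'$ and $n$ is large enough, then*
$$\rho\le\Big(1-\frac{\beta_{n+1}}{\kappa y_-}\Big)^{-1}\Big(\frac{y_-}{y_+}\Big)^{1/(\kappa\alpha')}.\tag{10}$$

*Proof.* Let $d_j=\kappa y_j-\beta_j$, so that $0\le d_j\le\kappa y_j-f(y_j)$. We have $d_n=(1-\lambda_n)(\kappa y_--\beta_{n+1})$ and
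$$d_{j-1}=(1-\lambda_{j-1})\big(d_j+\kappa(y_{j-1}-y_j)\big)\ge(1-\lambda_{j-1})\,d_j\Big(1+\frac{\kappa(y_{j-1}-y_j)}{\kappa y_j-f(y_j)}\Big).$$
Multiply these inequalities, and let $P_n$ be the product of the last factors. This proves the first claim.

For $f(y)=y/\alpha'$, put $m=\kappa\alpha'>1$. The limit of $P_n$ is $(y_+/y_-)^{m/(m-1)}$, which is strictly larger than $(y_+/y_-)^{1+1/m}$. Together with $\beta_1\ge0$, this gives (10). ∎

### A.5 Necessity in Theorem 1, and Corollary 2

Suppose that every egalitarian tree with utilities in $[0,1]$ has a $g$-aligned policy, but that (2) has no solution.

Call $\kappa$ *enforceable* if, for every $\xi>0$, there is a tree with $Y(\text{root})\ge1-\xi$ in which every $g$-aligned policy gives every individual at most $\kappa$. A single leaf shows that $1$ is enforceable. Let $\kappa^*$ be the infimum of the enforceable numbers. Alignment at the root gives $\kappa^*\ge g(1)$.

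The left-hand side of (2) is positive at $\kappa^*$, and it is infinite if $\kappa^*=g(1)$. By continuity, we can successively choose $y_+\in(y_0,1)$, $\kappa>\kappa^*$ and $\xi>0$ such that
$$\kappa y_+<\kappa^*\qquad\text{and}\qquad\kappa y_0\exp\int_{y_0}^{y_+}\frac{\kappa\,dy}{\kappa y-f(y)}>1,$$
where $f(y)=g((1-\xi)y)$. Let $\mathcal T$ be a tree that witnesses $(\kappa,\xi)$. By cloning its individuals, we may make $N$ arbitrarily large.

Build a new tree as follows.

- The root draws a uniformly random individual, the *victim*, and enters a corridor with levels from $y_+$ down to $y_0$.
- Exit $j$ leads to a copy of $\mathcal T$ with probability $y_j$, and otherwise to a leaf where everyone gets $0$.
- The corridor ends in a leaf that gives $0$ to the victim and $1$ to everyone else.

Never exiting shows that $Y(\text{root})\ge1-1/N$. Exiting shows that $Y\ge(1-\xi)y_j$ at node $j$.

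Consider any aligned policy. Exit $j$ gives each individual at most $\kappa y_j$. From node $j$, the victim therefore gets at most the number $\beta_j$ of Lemma 9, with $\beta_{n+1}=0$. Alignment forces $\beta_j\ge f(y_j)$. For large $n$, the lemma gives
$$\kappa y_+-\beta_1\ge\rho\,\kappa y_0P_n\ge\rho .$$
In each corridor, every individual thus gets at most $\beta_1+\rho\le\kappa y_+$. So $\kappa y_+$ is enforceable, which contradicts $\kappa y_+<\kappa^*$. ∎

**Proof of Corollary 2.** Take $\sigma=1$ and $y_0=\varepsilon$. Condition (2) fails at $\kappa=1$. For $\kappa<1$ it reads
$$\ln(\kappa\varepsilon)+\frac{\kappa}{1-\kappa}\ln\frac{\kappa\varepsilon}{\varepsilon+\kappa-1}\le0,$$
which is equivalent to $\kappa\varepsilon\le(\varepsilon+\kappa-1)^\kappa$. The set of attainable tolerances is upward closed. It is also closed, by compactness of the set of policies. This proves the first claim. The second follows by rescaling $[1,R]$ to $[0,1]$. ∎

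### A.6 Lower bounds in Theorem 3

Let $R$ be large and put $\Lambda=\ln R$. Suppose that every tree has an $\alpha$-competitive policy. By the upper bound, we need only consider $1\le\alpha\le5\Lambda$. Fix a small $\xi>0$.

**Cases $0\le q<1$ and $q=-\infty$.** Fix $r\in(0,1)$ with $r\ge q$. Let
$$N=\lceil R^r\rceil,\qquad X=(R-1)/N,\qquad\alpha'=\alpha/(1-\xi).$$
Call $\kappa$ enforceable if there is a tree in which some policy gives everyone excess $X$, while every $\alpha$-competitive policy gives everyone excess at most $\kappa X$. Let $\kappa^*\le1$ be the infimum. Competitiveness at the root gives $\kappa^*\ge1/\alpha-1/X>1/\alpha'$.

Take $\kappa>\kappa^*$, with witness $\mathcal T$. Choose a constant $z_0=z_0(\xi,r)$ such that, for $z\ge z_0$ and $\beta\ge0$, the inequality $(1+\beta)^r+1\ge z^r$ implies $\beta\ge(1-\xi)z$. Build a new tree as follows.

- The root draws a uniformly random *winner* and enters a corridor with levels from $\xi X$ down to $z_0\alpha$.
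- Exit $j$ leads to $\mathcal T$ with probability $y_j/X$, and otherwise to a leaf with zero excess.
- The final leaf gives excess $R-1$ to the winner and zero excess to the others.

Never exiting gives everyone excess $X$.

At node $j$ we have $Y\ge y_j$. Under a competitive policy, everyone except the winner has utility at most $1+\beta_j$ there, where $\beta_{n+1}=0$. Since $W_q\le W_r$,
$$(y_j/\alpha)^r\le(1+\beta_j)^r+R^r/N\le(1+\beta_j)^r+1 .$$
Thus $\beta_j\ge y_j/\alpha'$. By (10), $\rho\le e^{-\ell/(\kappa\alpha')}$, where
$$\ell=\ln\frac{\xi X}{z_0\alpha}=(1-r-o(1))\Lambda .$$

Each individual wins with probability $1/N$, and so has excess at most $X(\xi\kappa+e^{-\ell/(\kappa\alpha')})$ at the root. Letting $\kappa\downarrow\kappa^*$, we find that $k=(1-\xi)\kappa^*$ satisfies $k\le e^{-\ell/(\kappa^*\alpha')}$. Hence
$$\frac{(1-\xi)\ell}{\alpha'}\le k\ln\frac1k\le\frac1e,$$
that is, $\alpha\ge e(1-\xi)^2\ell$. Take $r=q$ if $q>0$, and let $r\downarrow0$ otherwise. Letting $\xi\downarrow0$ completes these cases.

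**Case $-\infty<q<0$.** Fix an integer $L\ge1$, and let
$$M=R^{1/(L+2)},\qquad X_l=M^{l+1},\qquad\alpha'=\alpha/(1-2\xi).$$

*The society.* There are $2L$ classes $(l,\pm)$, for $1\le l\le L$, and members of a class have identical utilities. Each of the classes $(l,\pm)$ is a rational fraction $m_l^q$ of the society, where $m_l\in[M^l,2M^l]$. All remaining individuals have utility $R$ at every leaf. The *score* of a class $(l,\pm)$ is $m_l$ times its excess.

Two facts follow from the formula for $W_q$, for large $R$.

- (a) Welfare is at most $m_l$ plus the score of class $(l,\pm)$, for either sign.
- (b) Let $x\le X_L$. If one class has score at least $x$ and all others have score at least $\Lambda x$, then welfare is at least $(1+2L\Lambda^q)^{1/q}x\ge(1-\xi)x$.

An *$(l,\pm,\kappa)$-tree* is a tree with $Y(\text{root})\ge(1-\xi)X_l$ in which every competitive policy gives a score of at most $\kappa X_l$ to class $(l,\pm)$ and at most $3\Lambda X_l$ to each other class.

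By (b), a single leaf provides such a tree with $\kappa=1$. Let $\kappa_l^*$ be the infimum of the possible $\kappa$. By symmetry it does not depend on the sign. By (a),
$$\kappa_l^*\ge(1-\xi)/\alpha-2/M>1/\alpha'.$$

*The construction.* For each $j$, fix $\kappa_j\in(\kappa_j^*,2]$ and a $(j,-,\kappa_j)$-tree $\mathcal T_j$. We build a tree for the target class $(l,+)$.

Let $p_0=X_l/(\Lambda^3X_L)$. With probability $1-p_0$, the root moves to a leaf where the target has score $0$ and every other class has score $2\Lambda X_l$. Otherwise it enters the following corridors, placed end to end.

1. The first corridor has levels from $X_L$ down to $M^{-l}X_L$. Each exit leads directly to $\mathcal T_L$. Between nodes $i$ and $i+1$, a chance node continues with probability $y_{i+1}/y_i$, and otherwise ends in a leaf with zero scores.
2. For $j=L,\dots,1$ in turn, there is a corridor with levels from $X_j/\Lambda^3$ down to $\Lambda^2X_{j-1}$. An exit of level $y$ leads to $\mathcal T_j$ with probability $y/X_j$, and otherwise to a leaf with zero scores.

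The final leaf gives the target a score of $M^lX_l/p_0$, and the other classes a score of zero. This is admissible, since the corresponding excess is at most $\Lambda^3R/M\le R-1$.

Never exiting gives the target a score of $X_l$ at the root, and every other class at least $\Lambda X_l$. By (b), $Y(\text{root})\ge(1-\xi)X_l$.

*Erosion in the corridors.* Fix a competitive policy. At a node of level $y$ in corridor $j$ of item 2, concavity gives $Y\ge(1-\xi)y$. Since $y\ge\Lambda^2m_j/2$, fact (a) shows that class $(j,-)$ must have a score of at least $y/\alpha'$ there.

An exit of level $y$ gives this class at most $\kappa_jy$. Everything after the corridor gives it at most $\beta_{n+1}=3X_{j-1}/\Lambda^2$. So (10) applies with $\kappa=\kappa_j$, and its prefactor is $1+O(1/\Lambda)$.

In the first corridor, class $(L,-)$ must likewise have a score of at least $X_L/\alpha'$ at every node. Multiply its score at node $i$ by $y_i/X_L$. The result is at least $y_i/\alpha'$. It is also at most the number $\beta_i$ of Lemma 9, with $\kappa=\kappa_L$ and $\beta_{n+1}=3y_-/\Lambda^2$. So (10) applies here too, again with prefactor $1+O(1/\Lambda)$.

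Put $c=L\ln(M/\Lambda^5)/\alpha'$. The product of the numbers $\rho$ over all $L+1$ corridors is at most
$$\bar\rho=(1+o(1))\exp\Big(-\frac cL\Big(\frac l{\kappa_L}+\sum_{j=1}^L\frac1{\kappa_j}\Big)\Big).$$
The exits contribute at most $3\Lambda X_Lp_0=3X_l/\Lambda^2$ to any score at the root. We have therefore built an $(l,+,\bar\rho+3/\Lambda^2)$-tree.

*The fixed point.* Let $\kappa_j\downarrow\kappa_j^*$ for all $j$, and note that $3/\Lambda^2=o(\kappa_l^*)$. Define
$$k_l=\ln\frac1{\kappa_l^*}\quad(1\le l\le L),\qquad b=c\,e^{k_L},\qquad k_0=\frac cL\sum_{j=1}^Le^{k_j}.$$
The construction shows that $k_l\ge k_0+bl/L-o(1)$ for $1\le l\le L$.

Taking $l=L$ gives $c\le(1+o(1))\,b\,e^{-b-k_0}$. Exponentiating and summing over $l$ gives $k_0\ge(1-o(1))\,c\,e^{k_0}(e^b-1)/b$. Together,
$$c\le(1+o(1))\,b\,e^{-b}\,e^{-k_0}\min\Big\{1,\frac{k_0}{1-e^{-b}}\Big\}.$$
The right-hand side is largest at $k_0=1-e^{-b}$, so $c\le(1+o(1))/c_*$. By the definition of $c$,
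$$\alpha\ge(1-2\xi)\frac{L}{L+2}(c_*-o(1))\ln R .$$
Letting $L\to\infty$ and $\xi\downarrow0$ completes the proof. ∎

### A.7 Stationary policies

**Proof of Proposition 4.** Take $N=k^2$ and $\gamma=1/2$. For each set $T$ of $k$ individuals, there is a state $s_T$ in which the agent chooses one member of $T$. The process then moves to an absorbing state where that member has utility $R$. All other utilities equal $1$.

For each set $G$ of $k-1$ individuals, there is an initial state that draws $i\notin G$ uniformly and moves to $s_{G\cup\{i\}}$. A policy that knows $G$ can make each individual win with probability $1/N$. Hence $Y\ge k/2$ at every initial state.

Now fix a stationary policy. If $(G,i)$ is uniformly random, then $i$ is uniform in $T=G\cup\{i\}$ given $T$. So $i$ wins with probability $1/k$. For some $G$, the winner therefore lies outside $G$ with probability at most $1/k$.

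From that initial state, the mean lifetime utility is at most $3$ outside $G$ and at most $3k^2$ inside $G$. By Jensen's inequality,
$$W_r^r\le3^r+(3k^2)^r/k\le2\cdot3^rk^{2r-1}.$$
Thus $W_q\le W_r\le12k^{2-1/r}$, and the competitive ratio is at least $k^{1/r-1}/24$. ∎

### A.8 Computability

**Proof of Theorem 7.** We use the sparse sampling theorem [11]. For bounded rewards, a finite action set and any $\delta>0$, it provides a randomized stationary policy that is $\delta$-optimal from every state. The number of model calls per decision does not depend on $|\mathcal S|$.

We also use the following observation. Utilities are at least $1$, so changing every lifetime utility by at most $\delta$ changes $W$ by a factor of at most $1+\delta$.

*Approximate plans.* Let $\Omega$ be a finite $(\delta/R)$-net of the probability simplex in $\ell_1$. For $w\in\Omega$, let $\pi_w$ be a sparse sampling plan that maximizes $\langle w,\mathbf v^\pi(s)\rangle$ to within $\delta$ from every state.

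For any policy $\pi$ and any probability vector $w$, a nearest point $w'\in\Omega$ satisfies $\langle w,\mathbf v^{\pi_{w'}}(s)-\mathbf v^\pi(s)\rangle\ge-3\delta$. By the minimax theorem, some lottery over the plans $\pi_w$ has mean value at least $\mathbf v^{\pi_s}(s)-3\delta\mathbf 1$.

Estimate the finitely many vectors $\mathbf v^{\pi_w}(s)$ by truncated rollouts, and maximize $W$ over lotteries. For any $\delta'>0$, a small enough $\delta$ and a number of samples independent of $|\mathcal S|$ give two things:

- an estimate of $Y(s)$ with expected absolute error at most $\delta'$;
- a random plan whose mean value $\mathbf B$ satisfies $W(\mathbf B)\ge(1-\delta')Y(s)$, where the mean includes the estimation noise and the inequality uses concavity of $W$.

Use this random plan in place of $\pi_s$. Lemma 5 holds with $\mathbf C(\pi_s,s)$ replaced by its mean. Lemma 6 passes to the mean because $H$ is convex, and (9) passes to the mean by linearity. Each lower bound on $W(\mathbf C)$ in Section A.3 therefore holds with an extra factor $(1-\delta')^{1+\eta}$.

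*Approximate recall.* Estimate $\bar Y^\pi(s)$ by sampling next states and estimating $Y$ at each of them. The probability (4) is uniformly continuous on $\{1\le\bar Y\le Y\le R\}$. Using fresh estimates clipped to this set, we can thus toss a coin whose bias is within any desired $\delta''$ of (4). Coupling it with the exact coin shows that each $F_i(\pi,s)$ changes by at most $R\delta''/(1-\gamma)$. Taking $\delta'$ and $\delta''$ small enough gives the factor $1+\xi$.

*Approximate model.* Apply the construction to the SMDP with kernel $\hat p$. By Pinsker's inequality, each transition under $p$ can be coupled with the corresponding transition under $\hat p$ with failure probability at most $\sqrt{d/2}$. The lifetime utilities of any policy then differ by at most $\zeta=R\sqrt{d/2}/(1-\gamma)$ between the two models. This costs one factor $1+\zeta$ in the welfare delivered and another in the benchmark $Y$. ∎
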